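\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nn}{\mathrm{n}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\GD}{\Gamma_{\mathrm{D}}}
\newcommand{\GS}{\Gamma_{\mathrm{S}}}
\newcommand{\JJ}{\mathcal{J}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}

\title{Shape sensitivity of the Signorini problem:\\ a short proof by complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

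\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two main theorems of Jacob de Cordemoy on the Signorini problem in linear elasticity, which describe the material derivative of the solution and the shape gradient of the energy. Both follow from one complementarity identity, and no result on projections, epi-derivatives or polyhedric sets is used. The shape gradient is obtained on every Lipschitz domain. The material derivative is obtained whenever normal traces admit positive parts, a consequence of the Dirichlet space property that the original paper takes for granted. Some such condition is needed: in dimensions two and three, we construct a $\mathcal C^1$ contact boundary on which the characterization of the material derivative is false.
\end{abstract}

\noindent\textbf{Keywords:} Shape sensitivity analysis, Signorini conditions, complementarity, material derivative, shape gradient.

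\medskip
\noindent\textbf{AMS Classification:} 49Q10, 49J40, 35J86, 74M15.

\section{Introduction}

\paragraph{Motivation.}
The displacement of an elastic body in frictionless contact with a rigid support minimizes a quadratic energy over a convex cone. To optimize the shape of the body, one needs the derivatives of the minimizer and of the minimal value with respect to the domain. Jacob de Cordemoy states formulas for both in~\cite[Theorems~3.5 and~3.10]{JdC}. Our purpose is to derive them directly from the optimality conditions.

\paragraph{Novelties compared with existing literature.}
In~\cite{JdC} the transported solution is written as the proximal point of an auxiliary field, which itself depends on the solution and has to be differentiated. Three results are then imported: the polyhedricity of the cone, proved by capacity theory in~\cite{Maury}; the twice epi-differentiability of its indicator function; and a differentiation rule for proximal operators~\cite{Do}. The shape gradient is deduced from the material derivative. The older route~\cite[Section~4.6]{SZ} combines polyhedricity with the theorem of Mignot and Haraux on projections~\cite{Haraux,Mignot}.

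Closest to our method are Heinemann and Sturm~\cite[Theorem~3.5]{HS} and Christof and Wachsmuth~\cite[Theorem~2.13]{CW}. They pass to weak limits in difference quotients, as we do. They assume polyhedricity or twice epi-differentiability, which must then be checked separately; for contact problems see also~\cite{MS}. Here there is no separate check. The perturbed contact force does work $O(t^2)$ on the unperturbed displacement, and this estimate, applied to a positive part, identifies the limit in a few lines. The shape gradient does not use the material derivative at all.

Three further ideas are borrowed. The change of unknown that fixes the cone is that of~\cite{JdC,Maury,SZ}. Taking positive parts is the idea behind the lattice proofs of polyhedricity~\cite{BS,Haraux,Mignot,Wachsmuth}. Differentiating a minimal value by comparing minimizers is Danskin's argument~\cite{Danskin}, familiar for cracks with unilateral conditions (see, e.g.,~\cite{KSS}). Our contribution is the short argument that joins these ideas, and the counterexample of Section~\ref{sec:example}, which to our knowledge is new.

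\paragraph{Description of the problem and methodology.}
Let $d\in\{2,3\}$ and $f\in\HH^1(\R^d,\R^d)$. Let $\Omega\subset\R^d$ be a bounded connected Lipschitz open set with outer unit normal $\nn$. Its boundary $\Gamma$ is the disjoint union of two measurable sets $\GD$ and $\GS$, the first of positive measure. Write $v_\nn:=v\cdot\nn$ and
\[
V:=\{v\in\HH^1(\Omega,\R^d)\mid v=0\text{ a.e. on }\GD\},\qquad
K:=\{v\in V\mid v_\nn\le0\text{ a.e. on }\GS\}.
\]
The solution $u$ of the Signorini problem is the minimizer in
\[
\JJ(\Omega):=\min_{v\in K}\Big(\frac12\int_\Omega\A\e(v):\e(v)-\int_\Omega f\cdot v\Big),
\]
where $\e(v)$ is the symmetric part of $\nabla v$ and $\A$ is the stiffness tensor. Fix a field $\theta\in\mathcal C^2\cap\mathrm W^{2,\infty}(\R^d,\R^d)$ that vanishes on $\GD$. For small $t\ge0$, put $\Phi_t:=\mathrm{id}+t\theta$, let $u_t$ be the solution on $\Omega_t:=\Phi_t(\Omega)$, and let $\overline u_t:=u_t\circ\Phi_t\in V$. We differentiate $\overline u_t$ and $\JJ(\Omega_t)$ at $t=0^+$. The method is to transport all the problems to $K$ and to subtract their optimality conditions.

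\paragraph{Main theoretical results.}
\begin{enumerate}
\item[(i)] Theorem~\ref{thm:material} gives all the conclusions of~\cite[Theorem~3.5]{JdC} on the material derivative, in the framework in which they are formulated there. In that framework the normal traces form a Dirichlet space~\cite[Example~A.6]{JdC}, which gives a meaning to the words ``quasi everywhere'' in the statement. For the existence of the derivative and its variational inequality we only need the weaker condition~(P) of Definition~\ref{def:P}.
\item[(ii)] Theorem~\ref{thm:gradient} is~\cite[Theorem~3.10]{JdC} on the shape gradient, for every Lipschitz domain and without~(P).
\item[(iii)] In~\cite{JdC} the Dirichlet space property is asserted for all Lipschitz domains, so it is not listed as a hypothesis. Proposition~\ref{prop:example} shows that~\cite[Theorem~3.5]{JdC} is false in that generality, for $d=2$ and for $d=3$. Hence~(P) cannot simply be removed from Theorem~\ref{thm:material}.
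\end{enumerate}
We do not revisit~\cite[Corollaries~3.6 and~3.8]{JdC}, which rewrite the variational inequality as boundary value problems under further regularity assumptions.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the notation and introduces~(P). Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:example} contains the counterexample, on which the proofs do not depend. Appendix~\ref{app} lists the standard facts used about Dirichlet spaces.

\section{Preliminaries}\label{sec:prelim}

\subsection{Functional framework}

The tensor $\A$ is constant, satisfies $a_{ijkl}=a_{jikl}=a_{klij}$, and is positive definite on symmetric matrices. In particular $\A\e(v):\e(w)=\A\nabla v:\nabla w$. Set
\[
a(v,w):=\int_\Omega\A\e(v):\e(w),\qquad \ell(v):=\int_\Omega f\cdot v .
\]
By Korn's inequality, $\|v\|:=a(v,v)^{1/2}$ is equivalent to the $\HH^1$ norm on $V$. Since $K$ is a closed convex cone, $u$ is the unique element of $K$ whose \emph{contact force} $\lambda:=a(u,\cdot)-\ell\in V'$ satisfies
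\begin{equation}\label{eq:comp0}
\lambda\ge0\text{ on }K,\qquad\lambda(u)=0.
\end{equation}
Let $\sigma:=\A\e(u)$. Compactly supported test fields give $-\dv\sigma=f$. By Green's formula, $\lambda(v)=\langle\sigma\nn,v\rangle$, the pairing of $\HH^{-1/2}(\Gamma,\R^d)$ with $\HH^{1/2}(\Gamma,\R^d)$. The tangent cone to $K$ at $u$ and the critical cone are the closed convex cones
\[
T:=\overline{\{v-su\mid v\in K,\ s\ge0\}},\qquad C:=T\cap\ker\lambda .
\]
In the notation of~\cite{JdC} one has $u=u_0$ and $\lambda=-a(E_0-u_0,\cdot)$, so that $C=T\cap(\R(E_0-u_0))^\perp$.

\subsection{Positive parts of normal traces}

\begin{definition}\label{def:P}
Condition~(P) holds if there is $c>0$ such that, for each $v\in V$, some $Pv\in V$ satisfies
\[
(Pv)_\nn=(v_\nn)^+\text{ a.e. on }\GS,\qquad\|Pv\|\le c\|v\| .
\]
\end{definition}

\begin{lemma}\label{lem:P}
Condition~{\rm(P)} holds if $\nn$ is Lipschitz on $\GS$. It also holds if $\mathcal H:=\{v_\nn|_{\GS}\mid v\in V\}$ is a Dirichlet space.
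\end{lemma}

\begin{proof}
In the first case, extend $\nn$ to a Lipschitz field $N$ on $\R^d$ and take $Pv:=(v\cdot N)^+N$. In the second, the surjection $v\mapsto v_\nn$ from $V$ onto $\mathcal H$ is continuous by the closed graph theorem, hence open. So $(v_\nn)^+$ has a preimage of norm at most $c\|(v_\nn)^+\|_{\mathcal H}\le c\|v_\nn\|_{\mathcal H}\le c'\|v\|$.
\end{proof}

\begin{remark}
Corners are allowed. Suppose that $\Gamma$ is covered by finitely many open sets $U_i$ such that, a.e.\ on $\GS\cap U_i$, the normal is one of the rows of a fixed invertible matrix $B_i$. This is the case for polygons and boxes. Then~(P) holds with $Pv:=\sum_i\rho_iB_i^{-1}(B_iv)^+$, where $(\rho_i)$ is a subordinate smooth partition of unity and the positive part is taken componentwise.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Setting of the shape perturbation}\label{sec:setting}

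Condition~(P) is not used in this subsection. Let $M_t:=\mathrm I+t\nabla\theta$. The normal to $\Omega_t$ at $\Phi_t(x)$ is a positive multiple of $M_t^{-\top}\nn(x)$, and $M_tv\cdot M_t^{-\top}\nn=v_\nn$. Since $M_t$ and $M_t^{-1}$ are Lipschitz, $v\mapsto(M_tv)\circ\Phi_t^{-1}$ maps $K$ bijectively onto the corresponding cone of $\Omega_t$. After this change of variables, $z_t:=M_t^{-1}\overline u_t$ minimizes
\[
\mathcal E_t(v):=\tfrac12a_t(v,v)-\ell_t(v)
\]
over $K$, with minimal value $\JJ(\Omega_t)$. Here, with $D_tv:=\nabla(M_tv)M_t^{-1}$,
\[
a_t(v,w):=\int_\Omega(\A D_tv:D_tw)\det M_t,\qquad
\ell_t(v):=\int_\Omega\big((f\circ\Phi_t)\cdot M_tv\big)\det M_t .
\]
At $t=0$, the derivative of $\det M_t$ in $\LL^\infty$ is $\dv\theta$, and that of $f\circ\Phi_t$ in $\LL^2$ is $\nabla f\,\theta$ (see, e.g.,~\cite[Chapter~5]{HP}). That of $D_t$, as an operator from $V$ to $\LL^2$, is $D'v:=\nabla(\nabla\theta\,v)-\nabla v\nabla\theta$. By the product rule, $a_t=a+ta'+o(t)$ and $\ell_t=\ell+t\ell'+o(t)$ in norm, where
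\begin{align}
a'(u,v)&=\int_\Omega\big(\dv\theta\;\sigma:\nabla v+\A D'u:\nabla v+\sigma:D'v\big),\label{eq:a'}\\
\ell'(v)&=\int_\Omega\big(\dv(f\theta^\top)\cdot v+f\cdot\nabla\theta\,v\big)\label{eq:l'}\\
&=\int_\Omega f\cdot(\nabla\theta\,v-\nabla v\,\theta)+\int_{\GS}\theta_\nn\,f\cdot v .\label{eq:l'bis}
\end{align}

As in~\eqref{eq:comp0}, the force $\lambda_t:=a_t(z_t,\cdot)-\ell_t$ is nonnegative on $K$ and vanishes at $z_t$. For $w_t:=(z_t-u)/t$, the definitions give
\begin{equation}\label{eq:diff}
\frac{\lambda_t-\lambda}{t}=a_t(w_t,\cdot)-b_t,\qquad\text{where }
b_t:=\frac{\ell_t-\ell}{t}-\frac{a_t-a}{t}(u,\cdot),
\end{equation}
and $b_t$ converges in $V'$ to $b:=\ell'-a'(u,\cdot)$.

\begin{lemma}\label{lem:key}
For small $t>0$,
\begin{equation}\label{eq:key}
a_t(w_t,w_t)+\frac{\lambda_t(u)}{t^2}+\frac{\lambda(z_t)}{t^2}=b_t(w_t).
\end{equation}
Consequently $\|w_t\|=O(1)$, $\lambda_t(u)=O(t^2)$ and $\lambda(w_t)=O(t)$.
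\end{lemma}

\begin{proof}
Evaluate~\eqref{eq:diff} at $w_t$ and use $\lambda_t(z_t)=\lambda(u)=0$. This gives~\eqref{eq:key}. The three terms on its left are nonnegative, and the first is at least $\frac12\|w_t\|^2$. Hence $\|w_t\|\le2\|b_t\|_{V'}$, and all three terms are bounded. Finally $\lambda(w_t)=\lambda(z_t)/t$.
\end{proof}

\subsection{Material derivative}

\begin{theorem}[Material derivative]\label{thm:material}
Assume~{\rm(P)}. Then $t\mapsto\overline u_t\in V$ is differentiable at $t=0^+$. Its derivative $\overline u'$ is the unique element of $C+\nabla\theta\,u$ such that
\begin{equation}\label{eq:VI}
a(\overline u',\varphi-\overline u')\ge L(\varphi-\overline u')\qquad\forall\varphi\in C+\nabla\theta\,u,
\end{equation}
where
\begin{multline*}
L(v):=-\int_\Omega\dv\big((\dv\sigma)\theta^\top\big)\cdot v\\
+\int_\Omega\big(\sigma\nabla\theta^\top+\A(\nabla u\nabla\theta)-(\dv\theta)\sigma\big):\nabla v-\langle\sigma\nn,\nabla\theta\,v\rangle .
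\end{multline*}
This applies in particular if $\mathcal H$ is a Dirichlet space, and then
\begin{equation}\label{eq:qe}
C=\{\varphi\in V\mid\varphi_\nn\le0\text{ q.e. on }\{u_\nn=0\}\subset\GS,\ \lambda(\varphi)=0\}.
\end{equation}
\end{theorem}

\begin{proof}
In $b(v)=\ell'(v)-a'(u,v)$, given by~\eqref{eq:a'} and~\eqref{eq:l'}, the two terms containing $\nabla\theta\,v$ add up to $-\lambda(\nabla\theta\,v)$. Collecting the others gives $b=L-a(\nabla\theta\,u,\cdot)$. Moreover $(\overline u_t-u)/t=M_tw_t+\nabla\theta\,u$. The first assertion is therefore equivalent to the strong convergence of $w_t$ to the solution of
\begin{equation}\label{eq:VIw}
w\in C,\qquad a(w,\varphi-w)\ge b(\varphi-w)\quad\forall\varphi\in C .
\end{equation}
This problem has at most one solution, and $(w_t)$ is bounded. So it suffices to let $t\to0$ along a sequence for which $w_t\rightharpoonup w$, and to prove that $w$ solves~\eqref{eq:VIw} and that the convergence is strong.

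Since $w_t\in T$ and $\lambda(w_t)\to0$, we have $w\in C$. By~\eqref{eq:diff},
\[
m(v):=a(w,v)-b(v)=\lim\frac{\lambda_t(v)-\lambda(v)}{t}\qquad\forall v\in V .
\]

\emph{Step 1: $m\ge0$ on $C$.} Let $\varphi\in C$ be the limit of $\varphi_k=v_k-s_ku$, with $v_k\in K$ and $s_k\ge0$, and put $p_k:=P\varphi_k$. Since $0\le((\varphi_k)_\nn)^+\le-s_ku_\nn$, the three fields
\[
-p_k,\qquad p_k+s_ku,\qquad\varphi_k-p_k
\]
belong to $K$. For fixed $k$, the first two give
\[
0\le-\lambda_t(p_k)\le s_k\lambda_t(u)=O(t^2),
\]
so $\lambda(p_k)=m(p_k)=0$. The bounded sequence $(p_k)$ has a weak cluster point $p$, which satisfies $\lambda(p)=m(p)=0$ and $\varphi-p\in K$. As $\lambda(\varphi-p)=0$,
\[
m(\varphi)=m(\varphi-p)=\lim\frac{\lambda_t(\varphi-p)}{t}\ge0 .
\]

\emph{Step 2: strong convergence.} From $m(w)\ge0$ and~\eqref{eq:key},
\[
b(w)\le\|w\|^2\le\liminf\|w_t\|^2\le\limsup\|w_t\|^2\le b(w).
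\]
Thus $w_t\to w$ strongly and $m(w)=0$. With Step~1, this is~\eqref{eq:VIw}.

\emph{Step 3: formula~\eqref{eq:qe}.} This is the classical description of $T$ (see~\cite{Mignot}), and the only place where capacity appears. By~(D2) of Appendix~\ref{app}, the inequality $\varphi_\nn\le0$ q.e.\ on $\{u_\nn=0\}$ holds for $\varphi=v-su$ with $v\in K$, and passes to the closure $T$.

Conversely, if $\varphi\notin T$, some $\xi\in V'$ satisfies $\xi\le0$ on $T$ and $\xi(\varphi)>0$. Then $\xi(v)\ge0$ whenever $v_\nn\ge0$. So $\xi$ factors through the open map $v\mapsto v_\nn$, and $\xi(v)=\int v_\nn\,d\mu$ with $\mu$ as in~(D3). Since $\pm u\in T$, we have $\int u_\nn\,d\mu=0$, and $\mu$ is carried by $\{u_\nn=0\}$. As $\int\varphi_\nn\,d\mu>0$, the inequality $\varphi_\nn\le0$ cannot hold q.e.\ on this set.
\end{proof}

\subsection{Shape gradient of the energy}

\begin{theorem}[Shape gradient]\label{thm:gradient}
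For every Lipschitz domain $\Omega$, whether or not~{\rm(P)} holds, the map $\theta\mapsto\JJ((\mathrm{id}+\theta)(\Omega))$ is Gateaux differentiable at $0$, with
\begin{multline}\label{eq:grad}
\JJ'(\Omega)(\theta)=\int_\Omega\Big(\frac{\sigma:\e(u)}{2}\dv\theta-\dv\sigma\cdot\nabla u\,\theta-\sigma:\nabla u\nabla\theta\Big)\\
-\int_{\GS}\theta_\nn\,f\cdot u+\langle\sigma\nn,\nabla\theta\,u\rangle .
\end{multline}
\end{theorem}

\begin{proof}
Since $z_t$ and $u$ minimize $\mathcal E_t$ and $\mathcal E_0$ over the same set,
\[
\frac{(\mathcal E_t-\mathcal E_0)(z_t)}{t}\le\frac{\JJ(\Omega_t)-\JJ(\Omega)}{t}\le\frac{(\mathcal E_t-\mathcal E_0)(u)}{t}.
\]
By Lemma~\ref{lem:key}, $z_t\to u$, so both bounds tend to $\frac12a'(u,u)-\ell'(u)$. By~\eqref{eq:a'} and~\eqref{eq:l'bis} this is~\eqref{eq:grad}, the terms containing $\nabla\theta\,u$ adding up to $\lambda(\nabla\theta\,u)$. The expression is linear and continuous in $\theta\in\mathrm W^{2,\infty}$.
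\end{proof}

The boundary form of~\cite[Corollary~3.11]{JdC} follows at once.

\begin{corollary}
If $u\in\HH^2(\Omega,\R^d)$, then
\[
\JJ'(\Omega)(\theta)=\int_{\GS}\Big(\theta_\nn\Big(\frac{\sigma:\e(u)}2-f\cdot u\Big)+\sigma\nn\cdot(\nabla\theta\,u-\nabla u\,\theta)\Big).
\]
\end{corollary}

\begin{proof}
The first integrand in~\eqref{eq:grad} is the divergence of the $\mathrm W^{1,1}$ field $\frac12(\sigma:\e(u))\theta-\sigma\nabla u\,\theta$, and both $\theta$ and $u$ vanish on $\GD$.
\end{proof}

\section{A counterexample on a Lipschitz domain}\label{sec:example}

\begin{proposition}\label{prop:example}
Let $d\in\{2,3\}$ and $\A\e(v)=\e(v)$. There are a Lipschitz domain $\Omega$, with $\GS$ a $\mathcal C^1$ graph, and fields $f,\theta\in\mathcal C_c^\infty(\R^d,\R^d)$, with $\theta=0$ on $\GD$, for which $\overline u_t$ has no derivative at $0^+$ that belongs to $C+\nabla\theta\,u$ and solves~\eqref{eq:VI}.
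\end{proposition}

The contact boundary will carry small teeth that accumulate on a Cantor set. The body is pressed against the support between the teeth and barely clears it on them. The critical cone allows a horizontal slip, but the true constraint blocks it.

\subsection{Construction}

Write $x=(y,x_d)$, and let $(e_i)$ be the canonical basis. Gradients of functions of $y$ are seen as horizontal vectors of $\R^d$. Let $Y:=[0,1]^{d-1}$. The cubes of generation $k\ge0$ are the $2^{k(d-1)}$ products of the intervals of length $3^{-k}$ left at step $k$ of the middle-thirds construction. For $F$ supported inside $Y$, let $F^{[k]}(y):=F(3^k(y-y_0))$ on each cube $y_0+3^{-k}Y$ of generation $k$, and $F^{[k]}:=0$ elsewhere. Then $F_k:=(3/2)^{k(d-1)}F^{[k]}$ has the same integral as $F$. The copies of the core $(\frac13,\frac23)^{d-1}$ in all cubes of all generations are pairwise disjoint.

Choose smooth functions $h,q,\gamma,\chi$, compactly supported in the core, such that $h$ and $q$ are probability densities, $\chi\ge0$, $|\gamma|<\frac12$, and
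\[
\nabla\gamma=-e_1\text{ on }\supp q,\qquad\chi=1\text{ near }\supp\gamma,\qquad\supp h\cap\supp\chi=\emptyset .
\]
Define a profile, a pressure and a gap by
\[
g:=\sum_{k\ge0}\Big(\frac3{10}\Big)^k\gamma^{[k]},\qquad
\pi:=\sum_{k\ge0}\varepsilon_kh_k,\qquad
G:=\sum_{k\ge0}4^{-k}\varepsilon_k\chi^{[k]} .
\]
The first series converges in $\mathcal C^1$. We take $\varepsilon_k\in(0,1]$ so small that the other two converge in $\mathcal C^\infty$. By construction:
\begin{itemize}
\item near a point where $g\ne0$, $G$ is constant, and $\pi$ and all the $h_k$ vanish;
\item near $\supp h_k$, both $g$ and $G$ vanish;
\item on $\supp q_k$, one has $\nabla g=-(9/10)^ke_1$ and $G=4^{-k}\varepsilon_k$.
\end{itemize}
Let $\Omega:=\{y\in(-1,2)^{d-1},\ -1<x_d<g(y)\}$. Let $\GS$ be its top face and $\GD$ the rest of its boundary. Traces on $\GS$ are viewed as functions of $y$, and the integrals below are taken in $y$. The constraint $v_\nn\le0$ reads $v_d\le\nabla g\cdot v$.

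Fix $\psi\in\mathcal C_c^\infty(\R^d)$, nonnegative, zero on $\GD$ and equal to $1$ on $Y\times[-\frac12,\frac12]$. Set $\theta:=\psi e_d$ and $\varphi:=\psi e_1$. Fix $\zeta\in\mathcal C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. For an integer $j$ and a number $\delta\in(0,1)$ to be chosen, define
\[
u:=\delta\,\zeta(x_d)\big(x_d\nabla G-Ge_d-x_d\pi e_d\big)-x_d^2\,\zeta(x_d/\delta)\,h_je_1,\qquad f:=-\dv\e(u).
\]
The Kirchhoff--Love field $x_d\nabla G-Ge_d$ has strain $x_d\nabla^2G$, which vanishes on $\GS$. Hence, on $\GS$, we have $u=-\delta Ge_d$ and $\e(u)\nn=-\delta\pi e_d$. So $u\in K$, and
\[
\lambda(v)=-\delta\int\pi\,v_d
\]
satisfies~\eqref{eq:comp0}. Therefore $u$ is the Signorini solution for the load $f$.

\subsection{Proof of Proposition~\ref{prop:example}}

\emph{Step 1: a limit functional.} For a cube $Z$ and a scalar function $v$, let
\[
[v]_Z^2:=\iint_{Z\times Z}\frac{|v(y)-v(y')|^2}{|y-y'|^{d}}\,dy\,dy' .
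\]
The trace theorem gives $[v]_Y\le c\|v\|_{\HH^1(\Omega)}$. For a bounded probability density $F$ on $Y$,
\[
\Big|\int(h-F)v\Big|=\Big|\iint h(y)F(y')\big(v(y)-v(y')\big)\,dy\,dy'\Big|\le c_F[v]_Y .
\]
Rescale this to the cubes $Z$ of generation $k$, average, and apply the Cauchy--Schwarz inequality. Since $3^{d-2}/2^{d-1}\le3/4$, we get
\begin{equation}\label{eq:cantor}
\Big|\int(h_k-F_k)v\Big|\le c_F\,\frac{3^{k(d-2)/2}}{2^{k(d-1)}}\sum_Z[v]_Z\le c_F\Big(\frac34\Big)^{k/2}[v]_Y .
\end{equation}
Take $F=h_1$, for which $F_k=h_{k+1}$, and then $F=q$. It follows that the functionals $v\mapsto\int h_kv_1$ and $v\mapsto\int q_kv_1$ converge in $V'$ to the same limit $\nu$. Clearly $\nu(\varphi)=1$.

\medskip
\emph{Step 2: choice of $j$ and $\delta$.} Fix $j$ and let $\delta\to0$. The second derivatives of the last term of $u$ are uniformly bounded and supported in $\{|x_d|<\delta\}$. So $u\to0$ in $V$ and $f\to0$ in $\LL^2(\Omega,\R^d)$, whereas $f=h_je_1+O(\delta)$ on $\GS$. By~\eqref{eq:l'bis}, $b=\ell'-a'(u,\cdot)$ tends in $V'$ to $v\mapsto\int h_jv_1$. We can thus fix $j$ and $\delta$ so that
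\[
\beta:=\|b-\nu\|_{V'}<\frac1{2\|\varphi\|}.
\]

\emph{Step 3: $\varphi\in C$.} We have $\lambda(\varphi)=0$ because $\varphi_d=0$. For $\eta>0$, the set $\{|\nabla g|>\eta\}$ lies in finitely many of the sets $\supp\gamma^{[k]}$, so $G$ has a positive lower bound on it. Hence $\psi(\partial_1g+\eta)+s\delta G\ge0$ on $\GS$ for large $s$, which means that $\varphi-\eta\psi e_d+su\in K$. Letting $\eta\to0$ gives $\varphi\in T$.

\medskip
\emph{Step 4: the slip is blocked.} Suppose that the conclusion of the proposition is false. Then $w_t$ converges in $V$ to a solution $w$ of~\eqref{eq:VIw}. Let $t_k:=2^{-k}\varepsilon_k$ and $w^k:=w_{t_k}$, so that $u+t_kw^k\in K$. On $\supp q_k$ this constraint reads
\[
(9/10)^k\,w^k_1\le\delta2^{-k}-w^k_d .
\]
On $\{\pi>0\}$ it reads $w^k_d\le0$. So, by Lemma~\ref{lem:key},
\[
0\le-\int h_kw^k_d\le\frac{\lambda(w^k)}{\delta\varepsilon_k}=O(2^{-k}).
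\]
Together with~\eqref{eq:cantor}, these two estimates give
\[
\Big(\frac9{10}\Big)^k\int q_kw^k_1\le\delta2^{-k}-\int h_kw^k_d+\int(h_k-q_k)w^k_d=O\Big(\Big(\frac34\Big)^{k/2}\Big).
\]
Since $\sqrt{3/4}<9/10$, we obtain $\nu(w)\le0$.

\medskip
\emph{Step 5: contradiction.} Testing~\eqref{eq:VIw} with $0$ gives $\|w\|^2\le b(w)\le\beta\|w\|$, so $\|w\|\le\beta$. Testing it with $w+\varphi\in C$ gives $b(\varphi)\le a(w,\varphi)\le\beta\|\varphi\|$. Hence
\[
1=\nu(\varphi)\le b(\varphi)+\beta\|\varphi\|\le2\beta\|\varphi\|<1,
\]
which is absurd.\qed

\begin{remark}
On this domain~(P) fails, so $\mathcal H$ is not a Dirichlet space. The shape gradient formula still holds there by Theorem~\ref{thm:gradient}, although its derivation from~\eqref{eq:VI} in~\cite{JdC} does not apply.
\end{remark}

\appendix
\section{Reminders on Dirichlet spaces}\label{app}

Dirichlet spaces are understood as in~\cite[Appendix~A.1]{JdC} and~\cite{Mignot}; they are the regular Dirichlet spaces of~\cite{FOT}. ``Quasi everywhere'' (q.e.) means outside a set of zero capacity. We use only the following standard properties of such a space $\mathcal H$ (see~\cite[Sections~1.4, 2.1 and~2.2]{FOT}). They serve in Lemma~\ref{lem:P} and in~\eqref{eq:qe}, to connect our statement with that of~\cite{JdC}.
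\begin{enumerate}
\item[(D1)] $\mathcal H$ is a Hilbert space continuously embedded in $\LL^2$. If $r\in\mathcal H$, then $r^+\in\mathcal H$ and $\|r^+\|_{\mathcal H}\le\|r\|_{\mathcal H}$.
\item[(D2)] Each $r\in\mathcal H$ has a quasi-continuous representative, unique q.e., with which it is identified. If $r\le0$ a.e., then $r\le0$ q.e. A sequence converging to $r$ in $\mathcal H$ has a subsequence converging to $r$ q.e.
\item[(D3)] A continuous linear form on $\mathcal H$ that is nonnegative on nonnegative functions equals $r\mapsto\int r\,d\mu$, for a nonnegative Radon measure $\mu$ that vanishes on sets of zero capacity.
\end{enumerate}

\end{document}
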